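\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\allowdisplaybreaks

\title{\Large\bf Pareto Frontier of Two-Queue Polling Systems without Idling: Conditions for Exact Optimality of Monotone Switching Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a two-queue polling system with Poisson arrivals, exponential preemptive service and general switching times of finite variance, in which the server never idles. We ask which switching policies attain the Pareto frontier of the two stationary mean queue lengths, when all history-dependent policies with a steady state compete. We answer this exactly, without passing to a limit, under an explicit condition on the parameters. The condition holds for all switching times if the total load is at most $3/4$. For a common service rate that is large enough, it holds up to total load one, provided that neither individual load tends to zero. Under the condition, every Pareto-optimal pair is attained by serving one queue exhaustively and leaving the other along a monotone switching curve, with randomization only on the curve. For positive holding costs with unequal $c\mu$ indices, every optimal policy follows such a curve, and the curve is asymptotically a parabola with an explicit coefficient. Without the condition, we prove that every non-idling affine switching policy, other than exhaustive service at both queues, can be improved strictly at both queues at once.
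\end{abstract}

\section{Introduction}

In a polling system one server moves between several queues and loses time at each move. The total workload is well understood through the pseudo-conservation law \cite{BG}. A designer, however, usually has to favour one queue at the expense of another. This calls for the Pareto frontier of the individual mean queue lengths, and for a simple class of policies that attains it.

Rawal, Kavitha and Gupta \cite{RKG} found such a class for a two-queue fluid model. One queue is served exhaustively, and the other is left when the ratio of the queue lengths crosses a constant. Avrachenkov, Das, Kavitha and Singh \cite{ADKS} embedded these rules in a family of affine two-phase policies for the stochastic system and studied their stability. Their aim is a class that covers the Pareto frontier, especially at large service rates. In their simulations the ratio rules trace the frontier of the affine family. Which policies attain the true frontier of the stochastic system is left open.

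The same question has a long history as a holding cost problem, mostly in models where the server may also wait. For equally weighted queues, exhaustive service is optimal \cite{HR,LNT}. For unequal weights, Duenyas and Van Oyen \cite{DV} show that the queue with the highest $c\mu$ index should be served exhaustively, and give a heuristic for the others. Koole \cite{Koole} studies the limiting behaviour of the switching curve when switching incurs a cost rather than a delay. Boxma and Down \cite{BD} analyse a fixed threshold rule. Reiman and Wein \cite{RW} assume an averaging principle and derive a diffusion control problem, whose asymptotics suggest a square-root rule. Bertsimas and Ni\~no-Mora \cite{BNM} give relaxations of the achievable region. Hu, Dong and Perry \cite{HDP} prove fluid-scale optimality of binomial-exhaustive service among non-idling policies. To our knowledge, the exact form of the optimal rule at the less important queue has not been established when switching takes time.

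We determine this form for a non-idling server and exponential service, under an explicit condition on the parameters. The optimal rule is a monotone curve that grows like a square root (Theorem~\ref{t1}), and such curves cover the whole Pareto frontier (Theorem~\ref{t2}). The condition holds at every total load up to $3/4$. It also holds in the large service rate regime of \cite{ADKS}, uniformly into heavy traffic as long as both loads stay away from zero (Lemma~\ref{lcond}). For all parameters, we show that non-idling affine rules, including the ratio rules, meet the frontier only at the exhaustive policy (Theorem~\ref{t3}). We do not know whether the first two theorems hold without the condition.

Several tools are standard: work decomposition \cite{BG,FC,BNM}, the branching view of exhaustive service \cite{Resing}, vanishing discount \cite{Sennott} and occupation measures \cite{Altman}. They reduce the problem to a sequence of optimal stopping problems, one per cycle. The new step is a family of inequalities that survives a whole cycle. It comes from a maximum principle for the effect of replacing one customer by the arrivals that its busy period brings to the other queue.

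\section{Polling System and Switching Policies}

Customers reach queue $Q_i$, $i=1,2$, as a Poisson process of rate $\lambda_i>0$. Service is exponential with rate $\mu_i$ and may be preempted. Put $\rho_i=\lambda_i/\mu_i$ and \textit{assume $\rho=\rho_1+\rho_2<1$}. A move from $Q_i$ to $Q_j$, $j=3-i$, cannot be interrupted. Its duration is distributed as $S_i$, with mean $s_i$ and \textit{finite second moment}. All these primitives are independent. Put $S=S_1+S_2$ and \textit{assume $s=s_1+s_2>0$}. Let $N_i(t)$ be the number of customers at $Q_i$.

\subsection{Admissible Policies}

The server decides whether to stay or leave when it reaches a queue, and again at every arrival and departure during the visit. It serves while it stays, and \textit{it must leave an empty queue}. Decisions may use the whole past and independent randomization. A policy is \textit{Markov} if the probability of leaving depends only on the server position and on $(N_1,N_2)$.

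A cycle runs from one departure of the server from $Q_2$ to the next. A policy, together with its initial law, is \textit{admissible} if the successive cycles form a stationary sequence and $E\int_0^T(N_1+N_2)\,dt<\infty$, where $[0,T]$ is the first cycle. Its performance is the pair $\bar n=(\bar n_1,\bar n_2)$, where
$$
\bar n_i=\frac{1}{E[T]}\,E\int_0^T N_i(t)\,dt .
$$
Cutting the cycles at $Q_1$ instead gives the same pairs, so the queues play symmetric roles.

\subsection{Achievable Region and Pareto Frontier}

The achievable region $\cA$ is the set of pairs of admissible policies. A pair $p\in\cA$ is \textit{Pareto optimal} if no other pair of $\cA$ is coordinatewise at most $p$. By Lemma~\ref{lcycle} below, $E[T]$ does not depend on the policy. Choosing between two admissible policies by an initial coin toss therefore shows that $\cA$ is convex.

\section{Two Classes of Policies}

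\subsection{Affine Policies of \cite{ADKS,RKG}}

Call a policy \textit{affinely bounded} if there is a constant $a\ge0$ such that, for $i=1,2$, the server leaves $Q_i$ only when
\begin{equation}\label{aff}
N_i\le a(1+N_j).
\end{equation}
A visit under a two-phase policy of \cite{ADKS} ends only when $N_i+\alpha_i^CN_j+\mu\beta_i^C\le0$. Hence every non-idling policy of that family is affinely bounded. This includes the class $\mathcal P_s$ of ratio rules examined there.

\subsection{Switching-Curve Policies}

Let $u:\{1,2,\dots\}\to\{1,2,\dots,\infty\}$ be nondecreasing. A \textit{curve policy favouring $Q_1$} is a Markov policy that serves $Q_1$ exhaustively and, at a nonempty $Q_2$,
\begin{equation}\label{curve}
\text{stays if }N_1<u(N_2),\qquad\text{leaves if }N_1>u(N_2).
\end{equation}
It may randomize when $N_1=u(N_2)$. Curve policies favouring $Q_2$ are defined symmetrically, and $u\equiv\infty$ gives exhaustive service at both queues. Under a curve policy the empty system can be reached from every state, so there is at most one steady state.

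\section{Pareto Frontier of the Random System}

\subsection{Performance in Terms of One Cycle}

Let $(X_k,Z_k)$ be the value of $(N_1,N_2)$ at the start of cycle $k\ge0$. Let $U$ be the number left behind at $Q_1$ in cycle $0$, so that $U\le X_1$. Define
\begin{gather*}
r=\frac{\mu_2}{\mu_1},\qquad \kappa=\frac{1-\rho}{\lambda_1(1-\rho_1)s},\\
\bar t=\frac{\rho_2s}{1-\rho},\qquad \bar x=\lambda_1(s_1+\bar t).
\end{gather*}
We need the decomposition laws of \cite{FC,BG} in the following form.

\begin{lem}\label{lcycle}
There are constants $k_1,k_2$ such that every admissible policy has $E[T]=s/(1-\rho)$, $E[X_0]=E[U]+\bar x$, and
\begin{align}
\bar n_1&=k_1+\kappa E\big[\tbinom{X_1}2-\tbinom U2+\lambda_1s_2U\big],\label{n1}\\
r\bar n_1+\bar n_2&=k_2+E[rU+Z_0].\label{n2}
\end{align}
\end{lem}

All proofs are collected in the Appendix. When $U=0$, the lemma describes the trade-off exactly. The mean of $X_1$ is fixed, so $Q_1$ gains only through a smaller variance of $X_1$. The price is the backlog $Z_0$ left at $Q_2$.

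\subsection{The Condition on the Parameters}

Define
\begin{gather*}
m=\frac{\lambda_2}{\mu_1-\lambda_1},\qquad b=\frac1{\mu_2-\lambda_2},\qquad v=\frac{\lambda_2}{1-\rho_1},\\
\ell=1+\frac{\rho_1m}{1-\rho_1},\qquad g_0=\bar x^2-\tfrac12\big(\bar x+\tfrac12\big)^2 .
\end{gather*}
Let $x_0$ be the positive part of
\begin{equation}\label{x0}
\frac{2g_0-\lambda_1^2E[S_1^2]}{2\lambda_1\bar t}
-\lambda_1b\Big(\frac{vE[S^2]}{2s}+\ell-1+\frac{\ell\bar t}{s}\Big).
\end{equation}
Let $A$ be the number of arrivals to $Q_1$ during $S_1$, and put
$$
\varepsilon=E\Big[\min\Big\{1,\frac{\ell}{\sqrt{2e\lambda_2S}}\Big\}\,1_{\{A>x_0\}}\Big].
$$
\begin{itemize}
\item[\bf C.1:] $\rho_1\rho_2^2\,\varepsilon<(1-\rho)^2$.
\item[\bf C.2:] The same inequality holds with the queues interchanged throughout.
\end{itemize}
Neither condition involves holding costs.

\begin{lem}\label{lcond}
Both {\bf C.1} and {\bf C.2} hold in each of the following cases.
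\begin{itemize}
\item[(a)] $\rho\le3/4$.
\item[(b)] $\mu_1=\mu_2\ge\mu_0$ and $\rho_1,\rho_2\ge\eta$. Here $\eta>0$ is arbitrary, and $\mu_0<\infty$ depends only on $\eta$ and the laws of $S_1,S_2$, not on $1-\rho$.
\end{itemize}
Also, {\bf C.1} holds if $\rho_1\rho_2^2\lambda_1s_1<(1-\rho)^2$.
\end{lem}

For example, take $\rho_1=\rho_2=0.4$, a common rate $\mu$ and constant switching times. Dropping the indicator in $\varepsilon$ shows that $\mu s\ge3$ suffices.

\subsection{Optimal Policies}

For holding costs with $c_1\mu_1>c_2\mu_2>0$, put
\begin{equation}\label{omega}
\omega=\frac{c_2}{\kappa(c_1-rc_2)}
=\frac{c_2\mu_1\lambda_1(1-\rho_1)s}{(c_1\mu_1-c_2\mu_2)(1-\rho)} .
\end{equation}

\begin{thm}\label{t1}{\bf [Optimal switching curve]}
Assume {\bf C.1} and $c_1\mu_1>c_2\mu_2>0$. There is a finite nondecreasing function $u\ge1$ with the following properties.
\begin{itemize}
\item[(i)] Serve $Q_1$ exhaustively, and leave $Q_2$ as soon as $N_2=0$ or $N_1\ge u(N_2)$. In its steady state, this policy is admissible and minimizes $c_1\bar n_1+c_2\bar n_2$ over all admissible policies.
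\item[(ii)] Almost surely, every minimizing policy serves $Q_1$ exhaustively and obeys \eqref{curve}.
\item[(iii)] $u(y)/\sqrt{2\omega y}\to1$ as $y\to\infty$.
\end{itemize}
\end{thm}

\begin{thm}\label{t2}{\bf [Pareto completeness]}
Assume {\bf C.1} and {\bf C.2}. For every $p\in\cA$ there is an admissible curve policy with $\bar n_1\le p_1$ and $\bar n_2\le p_2$. In particular, curve policies attain every Pareto-optimal pair.
\end{thm}

Under these conditions, a search over curve policies thus loses nothing for any increasing objective, with or without upper bounds on the two means.

The difficulty in Theorem~\ref{t1} is that an extra customer at $Q_1$ has two opposite effects. It makes staying at $Q_2$ more costly. It also lengthens the coming absence from $Q_2$, which makes service there more valuable. We must show that the first effect wins. Our bound on the second effect suffices at every load, apart from a term caused by visits to $Q_2$ that end at once. Condition {\bf C.1} controls that term.

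\subsection{Inefficiency of Affine Policies}

The last result needs neither {\bf C.1} nor {\bf C.2}.

\begin{thm}\label{t3}{\bf [Affine policies miss the frontier]}
Let $\pi$ be admissible and affinely bounded. Unless $\pi$ is almost surely exhaustive at both queues, some admissible policy has a strictly smaller $\bar n_1$ and a strictly smaller $\bar n_2$ than $\pi$.
\end{thm}

This is consistent with the fluid result of \cite{RKG}, because the gap may vanish on the fluid scale. It is also consistent with the simulations of \cite{ADKS}, which compare affine policies with one another.

\section{Future Directions}

The main open case is high load with switching times comparable to a service time, where {\bf C.1} can fail. We know of no counterexample to monotonicity there. Allowing the server to wait is a separate problem: the mean cycle length then depends on the policy, and Lemma~\ref{lcycle} changes. It would also be useful to quantify the gap in Theorem~\ref{t3}.

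\section{Conclusion}

For two queues with exponential service and a non-idling server, monotone switching curves attain the entire Pareto frontier whenever {\bf C.1} and {\bf C.2} hold. This covers total loads up to $3/4$, and any fixed stable loads at a sufficiently large common service rate. For all parameters, the only affinely bounded policy on the frontier is the exhaustive one.

\section*{Appendix}

\subsection{Steady States}

{\bf Proof of Lemma \ref{lcycle}:}
During a visit $N_1+N_2\ge1$, so $E[T]<\infty$. Let $\varphi$ be a polynomial of degree at most two. By the compensation formula and admissibility, the total variation of $\varphi(N(t))$ over a cycle is integrable. The variables $\varphi(N(0))$ and $\varphi(N(T))$ have the same law. Truncating both at $\pm K$ and letting $K\to\infty$ shows that their difference has mean zero. So the drift of $\varphi(N)$, integrated over a cycle, has mean zero.

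Taking $\varphi=n_i$ shows that the mean visit time at $Q_i$ is $\rho_iE[T]$. Hence $E[T]=s/(1-\rho)$, the mean visit time at $Q_2$ is $\bar t$, and $E[X_0]=E[X_1]=E[U]+\bar x$.

Taking $\varphi=\binom{n_1}2$ gives
$$(1-\rho_1)\bar n_1E[T]=\rho_1E[T]+I,$$
where $I$ is the expected integral of $N_1$ while the server is away from $Q_1$. The first move of the cycle contributes $s_2E[X_0]+\lambda_1E[S_2^2]/2$ to $I$. By compensation, the time after the server leaves $Q_1$ contributes $E[\binom{X_1}2-\binom U2]/\lambda_1$. This proves \eqref{n1}.

Finally put $w=N_1/\mu_1+N_2/\mu_2$ and take $\varphi=w^2/2$:
\begin{equation}\label{work}
(1-\rho)E\!\int_0^T\!w\,dt=E\!\int_{\rm moves}\!\!w\,dt+E[T]\sum_i\frac{\rho_i}{\mu_i}.
\end{equation}
The move from $Q_i$ contributes $\rho E[S_i^2]/2$, plus $s_i$ times the mean of $w$ at its start. For either move, that mean is $E[U]/\mu_1+E[Z_0]/\mu_2$ plus a constant, because the mean visit times are fixed. This proves \eqref{n2}. \eop

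\begin{lem}\label{lmarkov}
(a) Every admissible $\pi$ has the same pair as an admissible Markov policy. At the states that $\pi$ visits, this policy uses only decisions that $\pi$ takes there with positive probability. Elsewhere it may be chosen freely.

(b) Let $\pi_j$ be admissible Markov policies whose pairs converge to $p$. Along a subsequence, their leaving probabilities converge pointwise to those of an admissible Markov policy with $\bar n\le p$.

(c) Suppose that a Markov policy started empty satisfies $\sum_{j<k}E[X_j+Z_j]=O(k)$. Then the averaged laws of $(X_j,Z_j)$, $j<k$, have a limit point. Each limit point is invariant and makes the policy admissible.
\end{lem}

{\bf Proof:} (a) Consider the visit to either queue under $\pi$. Let $\alpha$ be the law of its initial state. Let $\nu(n)$ be the expected number of decisions taken in state $n$, and let $l(n)\nu(n)$ be the expected number of decisions to leave there. Let $\Gamma$ be the jump matrix of the visit with row $n$ multiplied by $1-l(n)$. Then $\nu=\alpha+\nu\Gamma$.

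The measure $\nu$ is finite, and a queue under service empties almost surely. So $\nu\Gamma^k\to0$ and $\nu=\sum_k\alpha\Gamma^k$. The Markov rule $l$, started from $\alpha$, therefore has the same occupation measure and exit law as $\pi$. Doing this at both queues reproduces the law of $(X_0,Z_0)$ and the expected cycle integrals.

(b) By Lemma~\ref{lcycle}, the laws of $(X_0,Z_0)$ are tight. Pass to a subsequence along which these laws and all leaving probabilities converge. From a given state, a cycle is described by a finite sequence of jumps and decisions. The probability of each sequence converges, and these probabilities sum to one under every policy. Hence the cycle kernels converge in total variation from each state, and the limit law is invariant. Fatou's lemma bounds the expected cycle integrals, and $E[T]$ is the same for all admissible policies.

(c) Tightness gives limit points, and these are invariant. A visit lasts no longer than the time needed to empty the queue. Hence durations and queue lengths have finite second moments over finitely many cycles. Dynkin's formula for $w$ bounds the expected duration of $k$ cycles by $ks/(1-\rho)$. For $w^2/2$ it gives \eqref{work} over $k$ cycles, with $\le$ in place of equality. Since $w$ has negative drift during visits, the hypothesis makes the right side $O(k)$. Fatou's lemma now gives admissibility. \eop

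\subsection{One Visit as a Stopping Problem}

Let $\xi,\xi_1,\xi_2,\dots$ be independent copies of the number of arrivals to $Q_2$ during a busy period of $Q_1$. The first two moments of an $M/M/1$ busy period give
$$E[\xi]=m,\qquad \lambda_2+\lambda_1m=v,\qquad \lambda_1E\tbinom\xi2=v(\ell-1).$$
Since $\rho<1$, we have $m<r$ and
$$
\delta:=\mu_2-v>0,\qquad
\beta:=\lambda_1bm=\frac{\rho_1\rho_2}{\rho_1\rho_2+1-\rho}<1 .
$$
Note also that $v/\delta=\rho_2/(1-\rho)=\bar t/s$.

By Lemma~\ref{lcycle} and \eqref{omega}, $c_1\bar n_1+c_2\bar n_2$ equals a constant plus
\begin{equation}\label{cost}
\kappa(c_1-rc_2)\big\{J+(\lambda_1s_2+\omega(r-m))E[U]\big\},
\end{equation}
where
$$J=E\big[\tbinom{X_1}2-\tbinom U2+\omega(Z_0+mX_0)\big].$$
The coefficient of $E[U]$ in \eqref{cost} is positive.

{\bf Operators.} Write states as $n=(x,y)$, with unit vectors $e_1,e_2$. Let $N(t)$ now evolve as during a visit to $Q_2$. For $y\ge1$ its generator is
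\begin{align*}
\cL\varphi(n)={}&\lambda_1\varphi(n+e_1)+\lambda_2\varphi(n+e_2)\\
&+\mu_2\varphi(n-e_2)-\Lambda\varphi(n),
\end{align*}
where $\Lambda=\lambda_1+\lambda_2+\mu_2$. Let $\mathsf P=I+\cL/\Lambda$ be the jump matrix. Let $\sigma$ be the time at which $Q_2$ empties, so that $E_n[\sigma]=by$. The number of jumps before $\sigma$ has all moments, and its second moment is $O(1+y^2)$. Hence Dynkin's formula holds for all functions of polynomial growth and all stopping times $\tau\le\sigma$. We use this without further comment.

Differences always act on $y$, and second differences are centred:
\begin{align*}
\Delta\varphi(y)&=\varphi(y+1)-\varphi(y),\\
\Delta^2\varphi(y)&=\Delta\varphi(y)-\Delta\varphi(y-1).
\end{align*}
Put $\mathsf T\varphi(n)=\varphi(n+e_1)$, $\Xi\varphi(n)=E\varphi(n+\xi e_2)$ and
$$\cM=\cL+\lambda_1(\Xi-\mathsf T).$$
These operators commute on $\{y\ge1\}$, and $\cM$ acts on $y$ alone. Define the law of an integer $L\ge1$ by
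$$vP(L=j)=\lambda_21_{\{j=1\}}+\lambda_1P(\xi\ge j).$$
Then $E[L]=\ell$, and for $y\ge1$,
\begin{align}
-\cM\varphi(y)&=\mu_2\Delta\varphi(y-1)-vE\Delta\varphi(y-1+L),\label{M1}\\
-\Delta\cM\varphi(y)&=\mu_2\Delta^2\varphi(y)-vE\Delta^2\varphi(y+L).\label{M2}
\end{align}

{\bf The stopping problem.} For $f:\mathbb Z_+\to\mathbb R$ of at most quadratic growth, define
\begin{gather*}
\hat f(x,y)=Ef(y+\xi_1+\dots+\xi_x),\qquad G=\tbinom x2+\hat f,\\
V(n)=\inf_{\tau\le\sigma}E_nG(N(\tau)),\qquad W=G-V .
\end{gather*}
Then $W\ge0$ and $W(x,0)=0$. On $\{y\ge1\}$ put $\psi=-\cM f$. Since $\mathsf T\hat f=\Xi\hat f$,
\begin{equation}\label{D}
D:=\cL G=\lambda_1x-\hat\psi ,
\end{equation}
and Dynkin's formula gives
\begin{equation}\label{Wint}
W(n)=\sup_{\tau\le\sigma}E_n\int_0^\tau-D(N(t))\,dt .
\end{equation}
The dynamic programming equation is $V=\min\{G,\mathsf PV\}$ on $\{y\ge1\}$. With $F=G-\mathsf PV=\mathsf PW-D/\Lambda$, it reads
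\begin{equation}\label{F}
W=F^+,\qquad \Psi:=\cL V=\Lambda F^-\ge0 .
\end{equation}
Allowing at most $j$ jumps and letting $j\to\infty$ shows that $W$ is the limit of
\begin{equation}\label{Wit}
W_0=0,\qquad W_{j+1}=(\mathsf PW_j-D/\Lambda)^+1_{\{y\ge1\}}.
\end{equation}

The central quantity is
$$\theta=(\mathsf T-\Xi)V=x+\Xi W-\mathsf TW .$$
We have $\mathsf TG=x+\Xi G$. Moreover $N_1$ never decreases during the visit, and a stopping time feasible from $n$ is feasible from $n+je_2$. Therefore
\begin{equation}\label{theta}
\theta(x,y)\ge x .
\end{equation}
On $\{y\ge1\}$, the definitions give
\begin{equation}\label{chi}
\chi:=-\cM V=\lambda_1\theta-\Psi,\qquad \cL\theta=(\mathsf T-\Xi)\Psi .
\end{equation}

{\bf The cycle operator.} Let $\zeta$ be the number of arrivals to $Q_2$ during $S_1$ and $S_2$, plus an independent copy of $\xi$ for each arrival to $Q_1$ during $S_2$. Define
$$\cB f(y)=\omega y+EV(A,y+\zeta).$$
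Put $Y(t)=N_2(t)+\xi_1+\dots+\xi_{N_1(t)}$, where the $\xi_j$ are independent of $N$ and are not observed. Then
\begin{equation}\label{B}
\cB f(y)=\omega y+\inf_{\tau\le\sigma}E\big[\tbinom{N_1(\tau)}2+f(Y(\tau))\big],
\end{equation}
with $N(0)=(A,y+\zeta)$. Here $E[Y(\tau)-Y(0)]=-\delta E[\tau]$. Given $S$, the variable $\zeta^*=Y(0)-y$ is compound Poisson, so
\begin{equation}\label{zeta}
E[\zeta^*]=vs,\qquad E\tbinom{\zeta^*}2=\tfrac12v^2E[S^2]+vs(\ell-1).
\end{equation}

The operator $\cB$ is monotone and commutes with adding constants. It also preserves nondecreasing functions. Indeed, $G$ is then nondecreasing in both coordinates, and a rule $\tau$ from $n+e_2$ can be replaced by $\tau\wedge\sigma$ from $n$ at no greater cost.

If $f_j\to f$ pointwise under a common quadratic bound, then $E_n\sup_{t\le\sigma}|f_j-f|(Y(t))\to0$. So $V$, $W$, $\Psi$ and $\cB f$ converge pointwise as well.

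Finally, let $f$ be affine with slope $\lambda_1z/\delta$. Using $\binom x2\ge zx-\frac12(z+\frac12)^2$ in \eqref{B}, the terms in $E[\tau]$ cancel, and
\begin{equation}\label{lin}
\cB f(y)\ge f(y)+\omega y+z\bar x-\tfrac12\big(z+\tfrac12\big)^2 .
\end{equation}

\subsection{Inequalities that Survive a Cycle}

Put
$$C=\lambda_1^2b/\delta,\qquad \phi=\lambda_1^2b+vC\varepsilon .$$
Then $m\phi/\lambda_1=\beta(1+\rho_2\varepsilon/(1-\rho))$. So {\bf C.1} \textit{says exactly that} $m\phi<\lambda_1$. Let $\cK$ be the set of functions $f$ such that, on $\{y\ge1\}$,
$$0\le\Delta^2f\le C,\qquad \psi\ge0,\qquad 0\le\Delta\psi\le\phi .$$
This set is convex. It is closed under pointwise limits and under adding nondecreasing affine functions.

\begin{lem}\label{lvisit}
Assume {\bf C.1} and let $f\in\cK$.
\begin{itemize}
\item[(a)] $\Delta F\ge0$ and $\mathsf TF\le F-(\lambda_1-m\phi)/\Lambda$.
\item[(b)] $0\le\Delta\theta\le\lambda_1b$.
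\item[(c)] $\chi\ge0$, $\Delta\chi\ge0$ and $0\le\Delta^2V\le C$ on $\{y\ge1\}$.
\end{itemize}
\end{lem}

{\bf Proof:} (a) By \eqref{D}, $\Delta D\le0$ and
\begin{equation}\label{TD}
0<\lambda_1-m\phi\le\mathsf TD-D\le\lambda_1 .
\end{equation}
By induction in \eqref{Wit}, $W$ is nonincreasing in $x$ and nondecreasing in $y$. Now (a) follows from $F=\mathsf PW-D/\Lambda$.

(b) By (a) and \eqref{F}, $0\le\Xi\Psi\le\Psi\le\mathsf T\Psi$. Let
$$O=\{n:W(n+e_1)>0\}\subset\{y\ge1\}.$$
On $O$ we have $\mathsf T\Psi=0$. Hence \eqref{chi} gives
\begin{equation}\label{sub}
\cL\theta\ge0\ \text{ on }\{y\ge1\},\qquad \cL\theta=0\ \text{ on }O .
\end{equation}
The set $O$ is closed under increasing $y$, and its complement is closed under increasing $x$. Also,
\begin{equation}\label{off}
\theta=x+\Xi W\quad\text{outside }O .
\end{equation}

\textit{Upper bound.} Let $n\notin O$. Run $N$ from $n+e_2$ until $N_2$ first drops to $y$. The number $A^*$ of arrivals to $Q_1$ in this time has mean $\lambda_1b$. By \eqref{sub}, \eqref{off} and the monotonicity of $W$ in $x$,
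$$\theta(n+e_2)\le E\theta(n+A^*e_1)\le\theta(n)+\lambda_1b .$$
On $O$ we have $\cL\Delta\theta=0$. Running $N$ until it exits $O$ extends the bound to all states.

\textit{Lower bound.} There are three cases.

First, if $n+e_2\notin O$, then $n\notin O$, and \eqref{off} gives $\Delta\theta(n)=\Xi\Delta W(n)\ge0$.

Second, let $n=(x,0)$. By \eqref{Wint} and \eqref{TD}, $W(x,j)-W(x+1,j)\le\lambda_1bj$ for every $j$. So \eqref{off} gives
$$\theta(x+1,0)-\theta(x,0)\ge1-\lambda_1bm=1-\beta>0 .$$
Start $N$ at $(x,1)$, and let $\tau\ge0$ be its first time outside $O$. By \eqref{sub} and \eqref{off},
$$\theta(x,1)=E\theta(N(\tau))\ge E\theta(N_1(\tau),0)\ge\theta(x,0).$$

Third, let $y\ge1$ and $n+e_2\in O$. Then $\cL\Delta\theta(n)=-\cL\theta(n)\le0$. Run $N$ until it reaches a state covered by one of the first two cases, which happens by time $\sigma$. This gives $\Delta\theta(n)\ge0$.

(c) Where $W>0$, we have $\chi=\lambda_1\theta\ge0$ by \eqref{theta}. Where $W=0$, we have $\cM W\ge0$, so $\chi=\hat\psi+\cM W\ge0$. Next, by (a) and (b),
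$$\Delta\chi=\lambda_1\Delta\theta-\Delta\Psi\ge0 .$$
Iterating \eqref{M2} with independent copies $L_j$ of $L$ gives
$$
\Delta^2V(x,y)=\sum_{k\ge0}\frac{v^k}{\mu_2^{k+1}}\,E\Delta\chi(x,y+L_1+\dots+L_k).
$$
The remainder vanishes because $v<\mu_2$, $V$ grows polynomially and $L$ has all moments. Hence $\Delta^2V\ge0$.

If $W(x,y)>0$, then $\Psi(x,j)=0$ for all $j\ge y$. Every $\Delta\chi$ in the series is then at most $\lambda_1^2b$, and the sum is at most $C$. If $W(x,y)=0$, then $\Delta^2W(x,y)\ge0$, so $\Delta^2V\le\Delta^2G\le C$ at that state. \eop

\begin{lem}\label{linv}
Assume {\bf C.1}. If $f\in\cK$ and $\cB f(0)\ge f(0)+g_0$, then $\cB f\in\cK$.
\end{lem}

{\bf Proof:} We have
\begin{equation}\label{newpsi}
-\cM\cB f(y)=\omega\delta+E\chi(A,y+\zeta).
\end{equation}
By Lemma~\ref{lvisit}(c), it remains to prove $E\Delta\chi(A,y+\zeta)\le\phi$.

Take $\tau=0$ in \eqref{B} and use $\Delta^2f\le C$:
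$$g_0\le\tfrac12\lambda_1^2E[S_1^2]+vs\,\Delta f(0)+C\,E\tbinom{\zeta^*}2 .$$
Also, \eqref{M1} gives $\psi(1)\ge\delta\Delta f(0)-vC\ell$. Eliminate $\Delta f(0)$, and use \eqref{zeta} and $vC=\lambda_1^2b\bar t/s$. This shows that $\psi(1)/\lambda_1$ is at least \eqref{x0}. Since $\psi$ is nonnegative and nondecreasing, $\psi\ge\lambda_1x_0$.

For $x\le x_0$ it follows that $D(x,\cdot)\le0$. Then $F(x,\cdot)\ge0$ and $\Psi(x,\cdot)=0$, so
\begin{equation}\label{small}
\Delta\chi(x,\cdot)\le\lambda_1^2b\qquad(x\le x_0).
\end{equation}
For any $x$, the function $q=\Delta^2V(x,\cdot)$ takes values in $[0,C]$. Since $\mu_2=\delta+v$, \eqref{M2} gives
\begin{equation}\label{large}
\Delta\chi(x,y)\le\lambda_1^2b+vE[q(y)-q(y+L)] .
\end{equation}

Condition on $S_1$, $S_2$, the arrivals to $Q_1$ during both moves, and the copies of $\xi$. Then $A$ is fixed, and $\zeta$ is a constant plus a Poisson variable $\Pi$ of mean $\lambda_2S$. By unimodality, the total variation distance between $\Pi$ and $\Pi+1$ is $\max_kP(\Pi=k)$. This is at most $(2e\lambda_2S)^{-1/2}$ \cite[Prop.~A.2.7]{BHJ}. So the distance between $\Pi$ and $\Pi+L$ is at most $\min\{1,\ell(2e\lambda_2S)^{-1/2}\}$.

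Using \eqref{small} on $\{A\le x_0\}$ and \eqref{large} on $\{A>x_0\}$, we obtain
$$E\Delta\chi(A,y+\zeta)\le\lambda_1^2b+vC\varepsilon=\phi .$$
\eop

\subsection{The Optimality Equation}

Put $K_\omega=2\lambda_1\sqrt{2\omega}/(3\delta)$. Given $f$, define the regret of an admissible policy by
$$R=E\Big[W(X_1,Z_1)+\int_{\text{visit to }Q_2}\Psi(N(t))\,dt\Big]\ge0 .$$

\begin{lem}\label{lacoe}
For each $\omega>0$ there are a constant $g$ and a nondecreasing $f$, with $f(0)=0$ and $\cB f=f+g$, that satisfy the following.
\begin{itemize}
\item[(a)] If $\omega\le\bar\omega$ and $K>K_{\bar\omega}$, then $f(y)\le Ky^{3/2}+K'$. The constant $K'$ depends on $K$ and $\bar\omega$ but not on $\omega$.
\item[(b)] Every admissible policy has $J\ge g+R$.
\item[(c)] Let $\pi_\omega$ serve $Q_1$ exhaustively and leave $Q_2$ as soon as $W=0$. It has an admissible steady state with $J=g$.
\item[(d)] Under {\bf C.1}, $f\in\cK$.
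\end{itemize}
\end{lem}

{\bf Proof:} \textit{Step 1: discounting.} Fix $\gamma\in(0,1)$. Put $f_0(y)=\lambda_1\bar xy/\delta$ and
$$f_{k+1}=(1-\gamma)f_0+\gamma(\cB f_k-g_0).$$
By \eqref{lin}, $f_1\ge f_0$, so the sequence increases. Each $f_k$ is nondecreasing in $y$. Moreover,
$$\gamma(\cB f_k-g_0)=f_{k+1}-(1-\gamma)f_0\ge\gamma f_k .$$
Under {\bf C.1}, Lemma~\ref{linv} and induction therefore give $f_k\in\cK$ for all $k$.

Taking $\tau=0$ in \eqref{B} shows inductively that $f_k(y)\le f_0(y)+\omega y/(1-\gamma)+K''$, for a large constant $K''$ depending on $\gamma$. So $f_k$ increases to a function $f^\gamma$ of at most linear growth, and
\begin{equation}\label{disc}
\cB f^\gamma=f^\gamma+g^\gamma,\qquad g^\gamma=g_0+\tfrac{1-\gamma}\gamma(f^\gamma-f_0).
\end{equation}
Note that $g^\gamma\ge g_0\ge-1$.

\textit{Step 2: a uniform bound.} Let $\bar\cB$ be the cycle operator for $\bar\omega$. By \eqref{disc}, $f^\gamma\le\bar\cB f^\gamma+1$. Put $\Phi(y)=Ky^{3/2}$. In \eqref{B} choose $\tau=t\wedge\sigma$, with $t=\sqrt{2\bar\omega y}/\lambda_1$. Markov's inequality gives $P(\sigma\le t)\le\mu_2t/y$, so $E[\tau]=t-O(1)$ as $y\to\infty$. Hence
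\begin{gather*}
E\tbinom{N_1(\tau)}2\le\bar\omega y+O(\sqrt y),\\
E[Y(\tau)-y]=-\delta t+O(1),\quad E[(Y(\tau)-y)^2]=O(y).
\end{gather*}
Since $(1+z)^{3/2}\le1+\frac32z+z^2$ for $z\ge-1$,
$$\bar\cB\Phi(y)-\Phi(y)\le2\bar\omega y(1-K/K_{\bar\omega})+O(\sqrt y).$$
Choose $y_0$ such that the left side is less than $-1$ for all $y>y_0$.

The function $f^\gamma-\Phi$ attains its maximum $M$ at some $y^*$. At that point
$$\Phi(y^*)+M=f^\gamma(y^*)\le\bar\cB\Phi(y^*)+M+1 ,$$
which forces $y^*\le y_0$. Hence $f^\gamma\le\Phi+f^\gamma(y_0)$.

Now take $\tau=\sigma$ in \eqref{B} at $y_0$. Then $p_0=P(Y(\sigma)=0)>0$, and
$$f^\gamma(y_0)\le K^*+p_0f^\gamma(0)+(1-p_0)f^\gamma(y_0),$$
where $K^*=1+\bar\omega y_0+E[\binom{N_1(\sigma)}2+\Phi(Y(\sigma))]<\infty$. Therefore
$$0\le f^\gamma-f^\gamma(0)\le\Phi+K^*/p_0 .$$
By \eqref{disc}, $g^\gamma(0)$ is bounded too.

Choose a sequence $\gamma\uparrow1$ along which $f^\gamma-f^\gamma(0)\to f$ pointwise and $g^\gamma(0)\to g$. Then $g^\gamma(y)\to g$ for every $y$, and $\cB f=f+g$. This proves (a) and (d).

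\textit{Step 3: the lower bound.} Build $V$, $W$ and $\Psi$ from $f^\gamma$, and call the resulting regret $R^\gamma$. Let $H(n)$ be the expected value of $V$ on reaching $Q_2$ when the server leaves $Q_1$ in state $n$. Put $h(y)=H(0,y)$. By \eqref{theta}, $(\mathsf T-\Xi)H\ge x$. Induction on $x$ gives
\begin{equation}\label{H}
H(x,y)\ge\tbinom x2+\hat h(x,y),
\end{equation}
with equality at $x=0$.

Consider an admissible policy, and let $\tilde N=(U,\tilde N_2)$ be the state in which it leaves $Q_1$. The value $\hat h(n)$ is the mean of $h(N_2)$ when $Q_1$ empties, if $Q_1$ is served without interruption from state $n$. So $\hat h(N)$ is a uniformly integrable martingale during that visit, given its initial state. By the definition of $\zeta$ and by \eqref{disc},
$$E\hat h(\tilde N)=E\big[(\hat f^\gamma+\hat g^\gamma)(X_0,Z_0)-\omega(Z_0+mX_0)\big].$$
Apply Dynkin's formula to $V$ during the visit to $Q_2$, conditionally on the past at the departure from $Q_1$. Subtract $\binom U2$ and use \eqref{H}:
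$$E\big[\tbinom{X_1}2-\tbinom U2+\hat f^\gamma(X_1,Z_1)\big]\ge E\hat h(\tilde N)+R^\gamma .$$
The two expectations of $\hat f^\gamma$ are finite by linear growth, and equal by stationarity. Thus $J\ge E\hat g^\gamma(X_0,Z_0)+R^\gamma$. Fatou's lemma as $\gamma\uparrow1$ gives (b).

\textit{Step 4: attainment.} Under $\pi_\omega$ we have $U=0$, and by \eqref{F} no regret accrues. The computation of Step 3, now with $f$ and from the empty system, holds with equality in each cycle. Summing over cycles and using $f\ge0$ gives
$$\sum_{j<k}E\big[\tbinom{X_{j+1}}2+\omega(Z_j+mX_j)\big]\le kg .$$
Lemma~\ref{lmarkov}(c) and Fatou's lemma give an admissible steady state with $J\le g$. Together with (b), this proves (c). \eop

\subsection{Proofs of the Main Results}

{\bf Proof of Theorem \ref{t1}:}
Take $f\in\cK$ from Lemma~\ref{lacoe}, and put
$$u(y)=\min\{x:F(x,y)\le0\}.$$
By Lemma~\ref{lvisit}(a), $u$ is finite and nondecreasing. By \eqref{newpsi}, $\psi\ge\omega\delta>0$, so $F(0,y)>0$ and $u\ge1$. Moreover, for $y\ge1$,
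$$W(x,y)>0\iff x<u(y),$$
and $\Psi(x,y)>0$ if $x>u(y)$.

The policy in (i) is therefore $\pi_\omega$. It is optimal by \eqref{cost} and Lemma~\ref{lacoe}(b),(c). Any minimizer must have $E[U]=0$ and $R=0$, which gives (ii).

For (iii), $f$ is convex, so it lies above the line through $(y,f(y))$ with slope $\Delta f(y)$. Apply \eqref{lin} to this line, with $z=\delta\Delta f(y)/\lambda_1\ge0$. This gives $g\ge\omega y-\frac12(z+\frac12)^2$, and hence
$$\liminf_{y\to\infty}\Delta f(y)/\sqrt y\ge\tfrac32K_\omega .$$
With Lemma~\ref{lacoe}(a), we get $f(y)\sim K_\omega y^{3/2}$. Convexity then gives $\delta\Delta f(y)\sim\lambda_1\sqrt{2\omega y}$. By \eqref{M1} and $0\le\Delta^2f\le C$, we also have $\psi=\delta\Delta f+O(1)$.

At $x=u(y)$ we have $F\le0$, hence $D\ge0$. So
$$u(y)\ge\psi(y)/\lambda_1\sim\sqrt{2\omega y}.$$

Conversely, fix $d>1$ and start $N$ at $n=(x,y)$ with $x=\lceil d\sqrt{2\omega y}\,\rceil$. For any $\tau\le\sigma$, the increment $Y(\tau)-Y(0)$ is independent of $Y(0)$. Convexity of $\binom x2$ and of $f$ gives
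$$E_nG(N(\tau))-G(n)\ge E[\tau]\big(\lambda_1x-\delta E\Delta f(Y(0))\big).$$
Since $Y(0)\ge y$, Jensen's inequality yields
$$\delta E\Delta f(Y(0))\le(1+o(1))\lambda_1\sqrt{2\omega(y+mx)} .$$
For large $y$ this is less than $\lambda_1x$. Hence $W(n)=0$ and $u(y)\le x$. Let $d\downarrow1$. \eop

{\bf Proof of Theorem \ref{t2}:}
By Lemma~\ref{lmarkov}(a),(b), the sum $\bar n_1+\bar n_2$ attains its minimum over the pairs of $\cA$ below $p$. We may thus assume that $p$ is Pareto optimal. Since $\cA$ is convex, $p$ minimizes $c\cdot\bar n$ for some nonzero $c\ge0$. By symmetry, assume $c_1\mu_1\ge c_2\mu_2$.

If $c_1\mu_1=c_2\mu_2$, use \eqref{n2}. The exhaustive policy is admissible by Lemma~\ref{lmarkov}(c), because under it $E[X_{k+1}]$ equals $\beta E[X_k]$ plus a constant. Every minimizer therefore has $U=Z_0=0$, and $p$ is the pair of the exhaustive policy.

If $c_1\mu_1>c_2\mu_2>0$, Theorem~\ref{t1}(ii) and Lemma~\ref{lmarkov}(a) give a curve policy with pair $p$.

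If $c_2=0$, then $p_1$ is the minimum of $\bar n_1$. For large $j$, the curve policy that is optimal for the costs $(1,1/j)$ has
$$\bar n_1+\bar n_2/j\le p_1+p_2/j,\qquad \bar n_1\ge p_1 .$$
So $\bar n_2\le p_2$ and $\bar n_1\to p_1$. Along a subsequence, the pairs converge and the curves converge pointwise in $\{1,2,\dots,\infty\}$. Lemma~\ref{lmarkov}(b) gives a curve policy with $\bar n\le p$. \eop

{\bf Proof of Theorem \ref{t3}:}
We first show that for each $\bar\omega>0$ there is $R_0>0$ such that the regret of $\pi$ satisfies
\begin{equation}\label{reg}
R\ge R_0\quad\text{for all }\omega\in(0,\bar\omega].
\end{equation}

Fix an integer $a'>a$, with $a$ as in \eqref{aff}, and put $n^k=(k,a'k)$. For large $k$, a visit to $Q_2$ passes through $n^k$ with positive probability. To see this, fix a state that has positive probability at the start of a cycle. Since $s>0$, with positive probability arrivals during the moves raise $N_2$ to exactly $a'k$, and no other customer arrives before the server reaches $Q_2$. A run of arrivals to $Q_1$ then leads to $n^k$, and \eqref{aff} keeps the server in place.

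By Dynkin's formula, the conditional regret from $n^k$ onwards is
$$EG(X_1,Z_1)-V(n^k)\ge E\tbinom{X_1}2-G(n^k).$$
The server stays at least for the time $\tau_k$ until $N_2\le a(1+N_1)$. By the law of large numbers,
$$\frac{\tau_k}k\to\frac{a'-a}{\mu_2-\lambda_2+a\lambda_1}>0$$
in probability. So $N_1(\tau_k)/k$ tends to a constant $d>1$, and $E\binom{X_1}2\ge(d^2/2-o(1))k^2$.

By Lemma~\ref{lacoe}(a), $G(n^k)\le k^2/2+O(k^{3/2})$, uniformly in $\omega\le\bar\omega$. Fixing one large $k$ proves \eqref{reg}.

Now suppose that no admissible policy improves both means of $\pi$ strictly. By convexity of $\cA$, $\pi$ minimizes $c\cdot\bar n$ for some nonzero $c\ge0$. By symmetry, assume $c_1\mu_1\ge c_2\mu_2$.

The case $c_1\mu_1>c_2\mu_2>0$ is impossible by \eqref{cost}, \eqref{reg} and Lemma~\ref{lacoe}(b),(c).

For $c_2=0$, apply the same results to the costs $c^\omega=(1+r\kappa\omega,\kappa\omega)$ with $\omega\le1$:
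$$c^\omega\cdot\bar n(\pi)\ge c^\omega\cdot\bar n(\pi_\omega)+\kappa R_0\ge\inf_{p\in\cA}p_1+\kappa R_0 .$$
Letting $\omega\downarrow0$ shows that $\pi$ does not minimize $\bar n_1$. So this case is impossible too.

Hence $c_1\mu_1=c_2\mu_2$. As in the previous proof, \eqref{n2} makes $\pi$ exhaustive at both queues. \eop

{\bf Proof of Lemma \ref{lcond}:}
By symmetry it is enough to treat {\bf C.1}. We have $\varepsilon\le P(A\ge1)$. This probability is less than $1$ and at most $\lambda_1s_1$, which proves the last assertion. For (a), when $\rho\le3/4$,
$$\rho_1\rho_2^2\le4\rho^3/27\le1/16\le(1-\rho)^2 .$$

For (b), write $\mu$ for the common rate. Then $m<1$, $\lambda_1b<1$, $v<\mu$ and $\ell\le1/\eta$. The minimum in the definition of $\varepsilon$ is at most
$$e_\mu=\min\{1,(\eta^3\mu S)^{-1/2}\}.$$
If $\lambda_1\bar t\ge3$, then $g_0\ge(\lambda_1\bar t)^2/4$, and \eqref{x0} gives
$$x_0\ge\frac{\eta\mu\bar t}4-\frac{\mu E[S_1^2]}{2\bar t}-\frac{\mu E[S^2]}{2s}-\frac{1+\bar t/s}\eta .$$
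Hence there are $t_0$ and $\mu^*$, depending only on $\eta$ and the switching laws, such that for $\bar t\ge t_0$ and $\mu\ge\mu^*$,
$$x_0\ge\frac{\eta\mu\bar t}8\ge\frac{\eta^2\mu s}{8(1-\rho)} .$$
In that range, bounding the indicator by $A^2/x_0^2$ gives
$$\frac{\varepsilon}{(1-\rho)^2}\le\frac{64}{\eta^4s^2}\,E\big[e_\mu(S_1^2+S_1/\mu)\big].$$
If instead $\bar t<t_0$, then $1-\rho>\eta s/t_0$, and
$$\frac{\varepsilon}{(1-\rho)^2}\le\frac{t_0^2}{\eta^2s^2}\,E\big[e_\mu1_{\{S_1>0\}}\big].$$
Neither bound involves the loads. Both tend to zero as $\mu\to\infty$ by dominated convergence. \eop

\end{document}
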